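# QUASICONCAVE POTENTIALS AND NON-SEMICONTINUOUS VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which potentials $h:\mathbb R^d\to\mathbb R$ the functional

$$\mathcal F(u)=\int_I \big[g(u'(x))+h(u(x))\big]\,dx$$

attains its minimum without any convexity or structure assumption on $g$. Suppose that $h(p)\ge-\beta(1+|p|^r)$ for some $r\ge1$, and that $h$ is either real analytic or of class $C^1$ with a critical set of zero length. We prove that a minimizer exists for every lower semicontinuous $g$ growing faster than $|\xi|^r$, every interval and all boundary values if and only if the superlevel sets of $h$ are convex. The existence part extends to coercive lower semicontinuous integrands $F(h(u),u')$, with $F$ nondecreasing in its first variable, under a pointwise nondegeneracy condition. The proof uses the Borsuk–Ulam theorem to divide a relaxed trajectory between two competitors which run at different speeds.

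**Mathematics Subject Classification.** 49J05, 49J30, 49J45.

*Keywords and phrases.* Nonconvex functional, quasiconcave potential, relaxation, Borsuk–Ulam theorem.

## 1. Introduction

This paper concerns the existence of minimizers of autonomous functionals

$$\mathcal F(u)=\int_I f(u(x),u'(x))\,dx.$$

Here $I$ is a bounded interval, the maps $u:I\to\mathbb R^d$ are absolutely continuous with given boundary values, and $f=f(p,\xi)$ is coercive but not convex in $\xi$. The model case is $f(p,\xi)=g(\xi)+h(p)$. Bolza's integrand $(\xi^2-1)^2+p^2$ shows that the minimum may fail to exist, so some property of the potential $h$ has to replace the convexity of $g$.

Two such properties are classical. The first is *concavity*. Lyapunov's theorem gives existence for linear potentials ([11], Chap. 16), and Cellina and Colombo [9] extended this to concave ones, in every dimension and with measurable dependence on $x$ (see also [3, 4]). The second is *monotonicity*, which goes back to [2, 15] for scalar problems. For $d=1$ the autonomous theory was carried much further in [8, 13].

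For $d>1$, the known results beyond concavity involve the dependence on the derivative as well. Raymond [17] gives sufficient conditions for integrands which need not be of sum type. The papers [6, 10] treat the *almost convex* case, in which the lack of convexity can be repaired by changing the speed along a fixed curve. Zagatti [20] (see also [21]) considers integrands which are monotone in each component of $p$ and whose convex envelope has a diagonal Hessian in $\xi$. He asks whether the diagonal assumption can be weakened ([20], Rem. 2.3) and whether monotonicity can be removed ([20], Sect. 5). He also observes that his theorem and those based on concavity are not comparable.

This leads to the question of which potentials allow *all* structure assumptions on $g$ to be dropped. Our answer is Theorem 5.1.

> *Let $h\ge-\beta(1+|p|^r)$, $r\ge 1$, be real analytic, or of class $C^1$ with a critical set of zero length. The functional $\int_I [g(u')+h(u)]\,dx$ has a minimizer for every lower semicontinuous $g$ with $g(\xi)/|\xi|^r\to+\infty$, every interval and all boundary values if and only if $h$ is quasiconcave, that is, has convex superlevel sets.*

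Concave functions and monotone functions of one variable are quasiconcave, so the two classical conditions are instances of a single one. The theorem also covers potentials such as $e^{-|p|^2}$ and $(1-|p|^2)^3$, which are neither concave nor monotone in any direction. Separate monotonicity, on the other hand, is not sufficient.

The existence part, Theorem 4.4, does not need the sum structure. It holds for coercive lower semicontinuous integrands $F(h(p),\xi)$, with $h$ continuous and quasiconcave and $F$ nondecreasing in its first variable, provided they satisfy a pointwise nondegeneracy condition which we call *balance*. No differentiability is required and the value $+\infty$ is allowed.

To describe the method, suppose that a minimizer $u$ of the relaxed functional uses a nontrivial mixture of velocities. If $h$ is concave, one can alter the proportions of the mixture in two opposite ways and compare $u$ with the resulting maps $u\pm w$. If $h$ is only quasiconcave, we merely know that at each instant *one* of the points $u\pm w$ lies no higher than $u$. We therefore give each competitor its own clock and let the lower one take almost all of the current mixture. This rule is discontinuous, but it is odd in $w$. The Borsuk–Ulam theorem then yields a nontrivial pair of competitors which both reach the prescribed endpoint at the prescribed time. Such a splitting does not increase the mean cost, and it strictly increases the mean of a continuous substitute for the length of the graph. A relaxed minimizer which maximizes this substitute can use mixtures only while it is at rest, and the time at rest is treated directly.

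Several ingredients have precedents. The Borsuk–Ulam theorem is used to divide a vector measure in the Hobby–Rice theorem (see [16]). Changes of the time variable, including the relocation of the time spent at rest, appear in [6, 10, 13]. The selection of an extremal relaxed minimizer is in the spirit of [3] and of the integro-extremization method (see [20]). One-sided versions of Lyapunov's theorem are proved in [1] for scalar maps and, under an additional geometric condition, in [5] for vector maps. To our knowledge, the state-dependent splitting and the characterization above are new.

Our results do not contain those of [9] or [20], which allow an explicit dependence on $x$. Example 5.3 shows that quasiconcavity for each fixed $x$ is not sufficient.

Section 2 sets out the problem and the hypotheses, and Section 3 verifies them for several classes of integrands. Section 4 contains the existence theorem and an application to time-optimal control. In Section 5 we prove the converse and give three counterexamples.

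## 2. Setting of the problem, hypotheses and notation

We write $\mathrm m$ for the Lebesgue measure on $\mathbb R$, $\mathcal H^1$ for the one-dimensional Hausdorff measure (length) in $\mathbb R^d$, $\chi_A$ for the characteristic function of $A$, and $t^+=\max\{t,0\}$. We agree that $0\cdot(+\infty)=0$.

Let $I=]a,b[$, let $u_a,u_b\in\mathbb R^d$, and set

$$\mathcal W\doteq\{u\in W^{1,1}(I,\mathbb R^d): u(a)=u_a,\ u(b)=u_b\}.$$

Given $f:\mathbb R^d\times\mathbb R^d\to\mathbb R\cup\{+\infty\}$, we denote by $\overline f(p,\cdot)$ the greatest convex minorant of $f(p,\cdot)$. For $u\in\mathcal W$ we put

$$\mathcal F(u)=\int_I f(u,u')\,dx,\qquad \overline{\mathcal F}(u)=\int_I\overline f(u,u')\,dx .$$

A function $h:\mathbb R^d\to\mathbb R$ is *quasiconcave* if all the sets $\{h>s\}$ are convex. (The term is unrelated to Morrey's quasiconvexity.) Equivalently, the minimum of $h$ on any segment is attained at an endpoint. In particular,

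$$\min\{h(p+w),h(p-w)\}\le h(p)\qquad\forall p,w\in\mathbb R^d. \tag{2.1}$$

**Definition 2.1.** Let $\varphi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be finite at $p$, and let $L\ge1$. We say that $\varphi$ is *$L$-balanced at $p$* if

$$\varphi(p+w)-\varphi(p)\le L\,\big[\varphi(p)-\varphi(p-w)\big]^+\qquad\text{whenever } |w|\le 1/L. \tag{2.2}$$

We say that $\varphi$ is *balanced at $p$* if this holds for some $L$, and hence for all larger ones.

**Hypothesis 1.** The integrand has the form $f(p,\xi)=F(h(p),\xi)$, and the following conditions hold.

(i) The function $h:\mathbb R^d\to\mathbb R$ is continuous and quasiconcave.

(ii) The function $F:h(\mathbb R^d)\times\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, and nondecreasing in its first variable.

(iii) There exist $r\ge1$, $\beta\ge0$ and, for every $M>0$, a constant $C_M\ge0$ such that

$$f(p,\xi)\ge M|\xi|^r-\beta|p|^r-C_M\qquad\forall p,\xi\in\mathbb R^d. \tag{2.3}$$

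(iv) There is a set $Z\subset\mathbb R^d$ with $\mathcal H^1(Z)=0$ such that $f(\cdot,\xi)$ is balanced at $p$ whenever $p\notin Z$ and $f(p,\xi)<+\infty$.

**Remark 2.2.** Item (iv) is a quantitative form of (2.1): an increase on one side of $p$ must be matched by a comparable decrease on the other side. The constant $L$ may depend on $p$ and $\xi$ in any way. The condition excludes, for instance, constraints given by a convex obstacle in dimension $d\ge2$. We do not know whether Theorem 4.4 remains true without it.

## 3. Examples

We first show that balance is automatic in the most common situations.

**Proposition 3.1.** *A quasiconcave function $h:\mathbb R^d\to\mathbb R$ is balanced at $p$ in each of the following cases:*

(a) *$h$ is concave, or $p$ is a local maximum point of $h$;*

(b) *$h$ is of class $C^1$ near $p$ and $\nabla h(p)\ne0$;*

(c) *$h$ is real analytic near $p$.*

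*Proof.* Case (a) is immediate.

(b) Near $p$ the function $h$ has a Lipschitz constant $K$, and $\nabla h\cdot e\ge\alpha>0$ for a suitable unit vector $e$. Let $w$ be small, suppose that $\delta\doteq h(p+w)-h(p)>0$, and put $t=\delta/(2K)\le|w|/2$. Then $h(p+w-te)>h(p)$, so (2.1) gives $h(p-w+te)\le h(p)$. It follows that $h(p-w)\le h(p)-\alpha t$, that is,

$$\delta\le \frac{2K}{\alpha}\,\big[h(p)-h(p-w)\big].$$

(c) We use the ideal generated by the Taylor coefficients, a device due to Bautin (see [12]). Write

$$G(w,t)\doteq h(p+tw)-h(p)=\sum_{k\ge1}P_k(w)\,t^k,$$

where the $P_k$ are polynomials. By Hilbert's basis theorem there is $N$ such that every $P_k$ belongs to the ideal generated by $P_1,\dots,P_N$. Put $Q(w,t)=\sum_{k\le N}P_k(w)t^k$ and write $G=Q+t^{N+1}H$.

Let $\mathcal O$ be the Noetherian local ring of convergent power series in $(w,t)$, and let $\mathfrak a\subset\mathcal O$ be generated by $P_1,\dots,P_N$. Then $H\in\mathfrak a+t^j\mathcal O$ for every $j$, so $H\in\mathfrak a$ by Krull's intersection theorem. Hence there are $C>0$ and $\rho\in]0,1[$ such that

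$$|H(w,t)|\le C\sum_{k\le N}|P_k(w)|\qquad\text{for } |w|,|t|\le\rho.$$

Fix $|w|=\rho$ and $0<t\le\rho$, and set $S=\sum_{k\le N}|P_k(w)|t^k$. Then $|G(w,s)-Q(w,s)|\le CtS$ for $|s|\le t$. By scaling and the equivalence of norms on polynomials of degree at most $N$,

$$\max_{-t\le s\le0}|Q(w,s)|\ge\alpha_NS,$$

with $\alpha_N>0$ depending only on $N$. For $t\le t_0$, with $t_0>0$ independent of $w$, we obtain

$$|G(w,t)|\le2S\le\frac4{\alpha_N}\max_{-t\le s\le0}|G(w,s)|. \tag{3.1}$$

Suppose that $G(w,t)>0$. Since $G(w,\cdot)$ is quasiconcave and vanishes at $0$, we have $G(w,-t)\le G(w,s)\le0$ for $-t\le s\le0$. Thus the maximum in (3.1) equals $h(p)-h(p-tw)$. This proves (2.2), because every sufficiently small nonzero vector has the form $tw$. $\square$

Let $\mathcal Q$ be the class of continuous quasiconcave functions which are balanced outside a set of zero length. By Proposition 3.1 it contains:

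- all concave functions;
- all real analytic quasiconcave functions;
- all quasiconcave $C^1$ functions whose critical set has zero length.

If $h\in\mathcal Q$ and $\phi$ is $C^1$ with $\phi'>0$ on an open interval containing the range of $h$, then $\phi\circ h$ is balanced wherever $h$ is, because $\phi$ is increasing and locally bi-Lipschitz. Hence $\phi\circ h\in\mathcal Q$.

It follows that each integrand below satisfies Hypothesis 1 as soon as it satisfies the growth condition (2.3). In all cases $g:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is an arbitrary lower semicontinuous function.

1. Sums $g(\xi)+h(p)$ with $h\in\mathcal Q$.
2. Integrands $g(\xi)+h(p)g_1(\xi)$ with $h\in\mathcal Q$ and $g_1\ge0$ continuous.
3. Integrands $F(h(p),\xi)$ with $h\in\mathcal Q$ and $F$ lower semicontinuous on $\mathbb R\times\mathbb R^d$, if each $F(\cdot,\xi)$ is $C^1$ with positive derivative.
4. Attractive central fields $g(\xi)-V(|p|)$, where $V\in C^1(]0,\infty[)$, $V'>0$ and $V(0)\doteq V(0^+)\ge-\infty$. Here one takes $h(p)=-|p|$ and $Z=\{0\}$. The Kepler integrand $g(\xi)+1/|p|$ is of this form.

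## 4. The existence theorem

We start with two lemmas of a standard nature.

**Lemma 4.1.** *Assume items (i)–(iii) of Hypothesis 1.*

(a) *The function $\overline f$ is lower semicontinuous on $\mathbb R^{2d}$. If $\overline f(p,\xi)<+\infty$, there are $\lambda_0,\dots,\lambda_d>0$ and $\xi_0,\dots,\xi_d\in\mathbb R^d$ such that*

$$\sum_i\lambda_i=1,\qquad\sum_i\lambda_i\xi_i=\xi,\qquad\sum_i\lambda_if(p,\xi_i)=\overline f(p,\xi). \tag{4.1}$$

(b) *If $\overline{\mathcal F}(u)<+\infty$, there are Borel functions $\lambda_i>0$ and $\xi_i$ on $I$ which satisfy (4.1) with $(p,\xi)=(u(x),u'(x))$ for a.e. $x$. Moreover $\sum_i\lambda_i|\xi_i|\in L^1(I)$.*

(c) *If $\overline{\mathcal F}\not\equiv+\infty$ on $\mathcal W$, the set $\mathcal S$ of its minimizers is nonempty and compact in $C(\overline I,\mathbb R^d)$.*

*Proof.* (a) By Carathéodory's theorem ([18], Cor. 17.1.5), $\overline f(p,\xi)$ is the infimum of $\sum_i\lambda_if(p,\xi_i)$ over the convex combinations of $d+1$ points with barycentre $\xi$.

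Let $(p^n,\xi^n)\to(p,\xi)$, and take combinations $(\lambda_i^n,\xi_i^n)$ for $(p^n,\xi^n)$ whose values converge to a finite limit. We may assume that $\lambda_i^n\to\lambda_i$. By (2.3),

$$M\lambda_i^n|\xi_i^n|^r\le C+\lambda_i^nC_M,$$

with $C$ independent of $n$ and $M$. If $\lambda_i>0$, a subsequence of $(\xi_i^n)$ converges. If $\lambda_i=0$, then $\lambda_i^n\xi_i^n\to0$ and $\liminf_n\lambda_i^nf(p^n,\xi_i^n)\ge0$. As $f$ is lower semicontinuous, we obtain a combination for $(p,\xi)$ whose value does not exceed the limit. This proves both the lower semicontinuity of $\overline f$ and the attainment of the infimum. By repeating a point if necessary, we can make all $d+1$ weights positive.

(b) Apply the measurable selection theorem ([7], Thm. III.22) to the Borel set defined by (4.1), and modify the selection on a null set. Integrability follows from (2.3).

(c) Inequality (2.3) also holds for $\overline f$. Since $\|u\|_\infty^r\le C(1+\int_I|u'|^r)$ on $\mathcal W$, the maps in a sublevel set of $\overline{\mathcal F}$ are uniformly bounded. As $M$ is arbitrary, their derivatives are equi-integrable. Every sequence in a sublevel set therefore has a subsequence which converges uniformly and weakly in $W^{1,1}$. By (a) and Ioffe's theorem [14], $\overline{\mathcal F}$ is lower semicontinuous along such sequences. $\square$

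**Lemma 4.2.** *Let $X:\overline I\to\mathbb R$ be absolutely continuous and nondecreasing. Let $U\in W^{1,1}(I,\mathbb R^d)$ satisfy $U'=0$ a.e. on $\{X'=0\}$. Then there is an absolutely continuous map $v$ on $[X(a),X(b)]$ such that $v\circ X=U$ and*

$$\int_{X(a)}^{X(b)}G(v,v')\,dt=\int_{\{X'>0\}}G\Big(U,\frac{U'}{X'}\Big)X'\,dx \tag{4.2}$$

*for every Borel function $G$ which is bounded below on $U(\overline I)\times\mathbb R^d$.*

*Proof.* Let $\eta$ be a Borel function equal to $U'/X'$ a.e. on $\{X'>0\}$, and let $Y(t)=\min X^{-1}(t)$. Then $Y(X(x))=x$ whenever $X'(x)>0$. The change of variables $t=X(x)$ shows that $\eta\circ Y$ is integrable and that the map

$$v(t)\doteq U(a)+\int_{X(a)}^t\eta(Y(s))\,ds$$

satisfies $v(X(x))=U(a)+\int_a^x\eta X'=U(x)$. The same change of variables gives (4.2). $\square$

We next define the functional used to select a minimizer. For $\gamma\in C(\overline I,\mathbb R^{1+d})$ and $N\ge1$, set

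$$\ell_N(\gamma)\doteq\max\Big\{\sum_{j=1}^N|\gamma(x_j)-\gamma(x_{j-1})|:\ a\le x_0\le\dots\le x_N\le b\Big\}.$$

Each $\ell_N$ is a seminorm with $\ell_N(\gamma)\le2N\|\gamma\|_\infty$. It does not change when $\gamma$ is composed with a continuous nondecreasing map of $\overline I$ onto itself. If $\gamma$ is absolutely continuous, then $\ell_N(\gamma)\to\int_I|\gamma'|\,dx$ as $N\to\infty$.

For $u\in\mathcal W$ we put $\gamma_u(x)=(x,u(x))$ and

$$\Phi(u)\doteq\sum_{N\ge1}2^{-N}\ell_N(\gamma_u).$$

Unlike the length of the graph, $\Phi$ is continuous under uniform convergence.

The following splitting result is the main step.

**Proposition 4.3.** *Assume Hypothesis 1. Let $u\in\mathcal W$ satisfy $\overline{\mathcal F}(u)<+\infty$, and suppose that the set*

$$E\doteq\{x\in I:\ u'(x)\ne0,\ \ \overline f(u(x),u'(x))<f(u(x),u'(x))\}$$

*has positive measure. Then there exist $v_+,v_-\in\mathcal W$ such that*

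$$\overline{\mathcal F}(v_+)+\overline{\mathcal F}(v_-)\le2\overline{\mathcal F}(u),\qquad\Phi(v_+)+\Phi(v_-)>2\Phi(u). \tag{4.3}$$

*Proof.* **Step 1. The variations.** Take $\lambda_i,\xi_i$ as in Lemma 4.1(b). All the values $f(u,\xi_i)$ are finite almost everywhere.

An absolutely continuous real function has zero derivative a.e. on the preimage of a null set [19]. Applying this to the components of $u$ and the coordinate projections of $Z$, we see that $u(x)\notin Z$ for a.e. $x\in E$. Furthermore, at a.e. point of $E$ some $\xi_i$ differs from $u'$.

For fixed $i$ and $L$, the set of $x$ such that $f(\cdot,\xi_i(x))$ is $L$-balanced at $u(x)$ is measurable. Indeed, up to a null set, its complement is the projection of a Borel set of pairs $(x,w)$. After renumbering the $\xi_i$, we can therefore find an integer $L\ge1$, an interval $J\subset I$ and a set $A\subset E\cap J$ of positive measure such that

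$$\xi_0(x)\ne u'(x)\ \text{ and every } f(\cdot,\xi_i(x))\text{ is $L$-balanced at }u(x),\qquad\forall x\in A, \tag{4.4}$$

$$\int_J\sum_i\lambda_i|\xi_i|\,dx\le\frac1L. \tag{4.5}$$

Set

$$\epsilon\doteq\frac1{L+1},\qquad\kappa\doteq\chi_J-\epsilon\chi_A.$$

Divide $A$ into $d+2$ disjoint sets $A_j$ of positive measure. For $c$ in the unit sphere $\mathbb S^{d+1}\subset\mathbb R^{d+2}$, let $\theta_c=\sum_jc_j\chi_{A_j}$. Given $c$ and a measurable function $\sigma:I\to[-1,1]$, define

$$\mu_0\doteq\kappa\sigma+\epsilon\theta_c,\qquad\mu_i\doteq\kappa\sigma\quad(1\le i\le d),$$

$$W(x)=(\tau(x),w(x))\doteq\int_a^x\sum_i\lambda_i\mu_i\,(1,\xi_i)\,dt\ \in\mathbb R\times\mathbb R^d, \tag{4.6}$$

$$D(x)\doteq h(u(x)-w(x))-h(u(x)+w(x)). \tag{4.7}$$

We have $|\mu_i|\le\chi_J$, so $|w|\le1/L$ by (4.5). Both $W$ and $D$ change sign when $(\sigma,c)$ is replaced by $(-\sigma,-c)$.

**Step 2. The choice of $\sigma$ and $c$.** We claim that there is a pair $(\sigma,c)$ such that

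$$W(b)=0,\qquad\sigma=\operatorname{sign}D\quad\text{a.e. on }\{D\ne0\}. \tag{4.8}$$

Let $\psi(t)=\max\{-1,\min\{1,t\}\}$. For $n\in\mathbb N$ and $c\in\mathbb S^{d+1}$, couple (4.6) and (4.7) with the delayed rule

$$\sigma(x)=\begin{cases}0&\text{if }x\le a+1/n,\\ \psi\big(nD(x-1/n)\big)&\text{if }x>a+1/n.\end{cases}$$

As in Tonelli's scheme for ordinary differential equations, this system is solved uniquely on successive intervals of length $1/n$. By induction over these intervals, the solution is odd in $c$ and depends continuously on $c$ in the uniform norm. Thus $c\mapsto W(b)$ is a continuous odd map from $\mathbb S^{d+1}$ to $\mathbb R^{d+1}$. By the Borsuk–Ulam theorem it vanishes at some $c^n$. Let $\sigma_n,W_n,D_n$ be the corresponding functions.

Along a subsequence, $c^n\to c\in\mathbb S^{d+1}$ and $\sigma_n\rightharpoonup\sigma$ weakly\* in $L^\infty(I)$, with $|\sigma|\le1$. Let $W$ and $D$ be associated with $(\sigma,c)$. By (4.6), $W_n\to W$ pointwise. The convergence is uniform, since the derivatives $W_n'$ have a common integrable bound. Hence $W(b)=0$ and $D_n\to D$ uniformly.

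If $D(x)\ne0$, then $D_n(x-1/n)\to D(x)$, so $\sigma_n(x)=\operatorname{sign}D(x)$ for large $n$. By dominated convergence, the weak\* limit $\sigma$ satisfies (4.8).

**Step 3. The competitors and their cost.** Fix $(\sigma,c)$ as in (4.8) and put

$$X_\pm(x)=x\pm\tau(x),\qquad U_\pm=u\pm w.$$

Then

$$(X_\pm',U_\pm')=\sum_i\lambda_i(1\pm\mu_i)\,(1,\xi_i),$$

and all the coefficients are nonnegative. Hence $X_\pm$ is nondecreasing, and $U_\pm'=0$ a.e. on $\{X_\pm'=0\}$. Since $W(a)=W(b)=0$, the function $X_\pm$ maps $\overline I$ onto itself and $U_\pm\in\mathcal W$. Lemma 4.2 provides $v_\pm\in\mathcal W$ with $v_\pm\circ X_\pm=U_\pm$. By (4.2) and the convexity of $\overline f$ in $\xi$,

$$\overline{\mathcal F}(v_\pm)\le\int_I\sum_i\lambda_i(1\pm\mu_i)f(U_\pm,\xi_i)\,dx.$$

Let $z_i^\pm\doteq f(U_\pm,\xi_i)-f(u,\xi_i)\in\mathbb R\cup\{+\infty\}$. The first inequality in (4.3) will follow once we show that, for every $i$,

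$$(1+\mu_i)z_i^++(1-\mu_i)z_i^-\le0\qquad\text{a.e. in }I. \tag{4.9}$$

Suppose first that $D(x)=0$. This includes all points outside $J$, where $w=0$. By (2.1) we have $h(U_+)=h(U_-)\le h(u)$. The monotonicity of $F$ gives $z_i^\pm\le0$, and (4.9) holds.

Suppose next that $D(x)>0$. Then $x\in J$ and $\sigma(x)=1$. By (2.1), $h(U_+)\le h(u)$, so $z_i^+\le0$. If $x\notin A$, then $\mu_i=1$ and the left-hand side of (4.9) equals $2z_i^+\le0$. If $x\in A$, then

$$0\le1-\mu_i\le2\epsilon,\qquad1+\mu_i\ge2-2\epsilon=2\epsilon L.$$

Moreover $z_i^-\le-Lz_i^+$, by (4.4) and (2.2) applied to $-w$. Therefore

$$(1+\mu_i)z_i^++(1-\mu_i)z_i^-\le2\epsilon Lz_i^++2\epsilon(-Lz_i^+)=0.$$

The case $D(x)<0$ is symmetric, so (4.9) is proved.

**Step 4. The increase of $\Phi$.** Since $\gamma_{v_\pm}\circ X_\pm=\gamma_u\pm W$, for every $N$ we have

$$\ell_N(\gamma_{v_+})+\ell_N(\gamma_{v_-})=\ell_N(\gamma_u+W)+\ell_N(\gamma_u-W)\ge2\ell_N(\gamma_u). \tag{4.10}$$

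By (4.6),

$$W'=\kappa\sigma\,(1,u')+\epsilon\theta_c\lambda_0\,(1,\xi_0).$$

The set $\{\theta_c\ne0\}\subset A$ has positive measure because $c\ne0$. On this set $\xi_0\ne u'$, so $W'$ is not a multiple of $\gamma_u'=(1,u')$. Consequently

$$\int_I\big(|\gamma_u'+W'|+|\gamma_u'-W'|\big)\,dx>2\int_I|\gamma_u'|\,dx.$$

It follows that (4.10) is strict for large $N$. Multiplying by $2^{-N}$ and summing, we obtain the second inequality in (4.3). $\square$

We can now prove the existence theorem.

**Theorem 4.4.** *Assume Hypothesis 1, and suppose that $\overline{\mathcal F}\not\equiv+\infty$ on $\mathcal W$. Then $\mathcal F$ attains its minimum on $\mathcal W$, and*

$$\min_{\mathcal W}\mathcal F=\min_{\mathcal W}\overline{\mathcal F}.$$

*Moreover, every minimizer of $\overline{\mathcal F}$ is a uniform limit of minimizers of $\mathcal F$.*

*Proof.* **Step 1.** By Lemma 4.1(c) we can choose $u\in\mathcal S$ which maximizes $\Phi$ on $\mathcal S$. If the set $E$ of Proposition 4.3 had positive measure, both maps $v_\pm$ would belong to $\mathcal S$, and one of them would satisfy $\Phi(v_\pm)>\Phi(u)$. Hence, with $R\doteq\{u'=0\}$,

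$$f(u,u')=\overline f(u,u')\qquad\text{a.e. in }I\setminus R. \tag{4.11}$$

If $t_0\doteq\mathrm m(R)$ vanishes, then $\mathcal F(u)=\min\overline{\mathcal F}$. Since $\overline{\mathcal F}\le\mathcal F$, the first assertion follows in this case.

**Step 2.** Suppose that $t_0>0$. Apply Lemma 4.2 with $U=u$ and $X(x)=a+\mathrm m([a,x]\setminus R)$. We obtain a path $v$ from $u_a$ to $u_b$, defined on $[a,b-t_0]$ and having the same image as $u$. By (4.11),

$$\int_a^{b-t_0}f(v,v')\,dt=\int_{I\setminus R}\overline f(u,u')\,dx. \tag{4.12}$$

Let $z$ minimize $h$ on this image. Then $f(z,\cdot)\le f(u(x),\cdot)$ for every $x$, so

$$t_0\,\overline f(z,0)\le\int_R\overline f(u,u')\,dx<+\infty. \tag{4.13}$$

The open convex set $\{h>h(z)\}$ does not contain $z$. Hence there is $e\ne0$ such that $h(p)\le h(z)$ whenever $e\cdot(p-z)\le0$.

Take a representation (4.1) of $\overline f(z,0)$, ordered so that $e\cdot\xi_0\le\dots\le e\cdot\xi_d$. Let $y:[0,t_0]\to\mathbb R^d$ start at $z$ and move with velocity $\xi_i$ for a time $\lambda_it_0$, successively for $i=0,\dots,d$. Then $y(t_0)=z$. The function $e\cdot(y-z)$ is convex and vanishes at both ends, so it is nonpositive. Thus $h(y)\le h(z)$, and

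$$\int_0^{t_0}f(y,y')\,dt\le t_0\sum_i\lambda_if(z,\xi_i)=t_0\,\overline f(z,0). \tag{4.14}$$

Insert the loop $y$ into the path $v$ at a time when $v=z$. The resulting map $\tilde u$ belongs to $\mathcal W$, and (4.12)–(4.14) give $\mathcal F(\tilde u)\le\overline{\mathcal F}(u)$. This completes the proof of the first assertion.

**Step 3.** Let $\overline u\in\mathcal S$ and take a finite partition of $I$. On each subinterval, $\overline u$ minimizes the relaxed functional with its own boundary values. Applying the first assertion on each subinterval, we obtain a minimizer of $\mathcal F$ which agrees with $\overline u$ at the nodes. This minimizer belongs to the equicontinuous set $\mathcal S$, so it converges uniformly to $\overline u$ as the mesh tends to zero. $\square$

One consequence is a bang-bang principle for a class of nonlinear systems.

**Corollary 4.5.** *Let $K\subset\mathbb R^d$ be compact, and let $\omega:\mathbb R^d\to]0,\infty[$ satisfy $1/\omega\in\mathcal Q$. If a solution of $\dot y\in\omega(y)\operatorname{co}K$ joins two points in time $T$, then a solution of $\dot y\in\omega(y)K$ joins them in time at most $T$.*

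The hypothesis holds, for example, if $\omega$ is convex, or is real analytic with convex sublevel sets.

*Proof.* In the variable $x=\int_0^t\omega(y(s))\,ds$, the given trajectory becomes a map $u$ with $u'\in\operatorname{co}K$ and $\int\omega(u)^{-1}dx=T$. Apply Theorem 4.4 to $g(\xi)+1/\omega(p)$, where $g=0$ on $K$ and $g=+\infty$ elsewhere. We obtain a map $v$ with the same endpoints, with $v'\in K$ a.e. and $\int\omega(v)^{-1}dx\le T$. It remains to pass to the variable $t=\int_0^x\omega(v(s))^{-1}ds$. $\square$

## 5. Necessity of quasiconcavity

We return to functionals of sum type and show that, in the following classes of potentials, quasiconcavity is the exact condition for existence.

**Hypothesis 2.** The function $h:\mathbb R^d\to\mathbb R$ satisfies $h(p)\ge-\beta(1+|p|^r)$ for some $\beta\ge0$ and $r\ge1$. Moreover, either $h$ is real analytic, or $h\in C^1(\mathbb R^d)$ and $\mathcal H^1(\{\nabla h=0\})=0$.

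**Theorem 5.1.** *Assume Hypothesis 2. The following statements are equivalent.*

(a) *The function $h$ is quasiconcave.*

(b) *For every lower semicontinuous $g:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ with $g(\xi)/|\xi|^r\to+\infty$ as $|\xi|\to\infty$, every bounded interval $I$ and all $u_a,u_b\in\mathbb R^d$, the functional*

$$\mathcal F(u)=\int_I\big[g(u')+h(u)\big]\,dx$$

*attains its infimum on $\mathcal W$.*

(c) *Statement (b) holds for those $g$ which are finite and locally Lipschitz.*

*Proof.* If (a) holds, then $h\in\mathcal Q$ by Proposition 3.1, and $g(\xi)+h(p)$ satisfies Hypothesis 1. Hence (b) follows from Theorem 4.4, the case $\mathcal F\equiv+\infty$ being trivial. Clearly (b) implies (c). We now suppose that $h$ is not quasiconcave and show that (c) fails.

**Step 1.** We claim that there are $z\in\mathbb R^d$, a unit vector $e$ and $\rho>0$ such that

$$h(z+te)\ge h(z)\ \text{ for }|t|\le\rho,\quad\text{with equality only on a null set of } t. \tag{5.1}$$

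Let

$$M(p,q)\doteq\min_{0\le t\le1}h((1-t)p+tq).$$

The set $\Omega$ of pairs with $M(p,q)<\min\{h(p),h(q)\}$ is open and nonempty. It suffices to find $(p,q)\in\Omega$ for which the set of minimizing $t$ is null, and then to take for $z$ a minimum point on the segment.

If $h$ is analytic, this set is finite for every pair in $\Omega$. In the $C^1$ case, $M$ is locally Lipschitz, so it is differentiable at some $(p,q)\in\Omega$. If $t$ is minimizing and $z_t=(1-t)p+tq$, then

$$\nabla M(p,q)=\big((1-t)\nabla h(z_t),\ t\,\nabla h(z_t)\big).$$

If this vector is nonzero, it determines $t$. If it is zero, all the minimum points $z_t$ are critical points of $h$, and so they form a set of zero length. This proves the claim.

**Step 2.** We may assume that $z=0$ and $h(0)=0$. Set

$$\delta(\xi)\doteq\operatorname{dist}(\xi,\{e,-e\}),\qquad g\doteq\delta+\delta^{r+1},\qquad I=]0,T[,\qquad u_a=u_b=0.$$

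Zigzags with velocities $\pm e$ and vanishing amplitude show that $\inf\mathcal F\le0$. We prove that, if $T$ is small, no $u\in\mathcal W$ satisfies $\mathcal F(u)\le0$.

Suppose that $\mathcal F(u)\le0$, and let $B=\|u\|_\infty$. The lower bound on $h$ gives $\int_I\delta(u')^{r+1}dx\le CT(1+B)^r$. By Hölder's inequality,

$$B\le T+\int_I\delta(u')\,dx\le C'T(1+B),$$

with $C'$ independent of $u$ and $T$. We fix $T$ so small that this forces $B\le\rho$ and that $KT\le1/2$, where $K$ is a Lipschitz constant for $h$ on $\{|p|\le\rho\}$.

Write $u=se+y$ with $y\perp e$. Then $|y'|\le\delta(u')$, so $\|y\|_\infty\le\int_I\delta(u')\,dx$. Hence

$$0\ge\mathcal F(u)\ge\frac12\int_I\delta(u')\,dx+\int_Ih(s(x)e)\,dx.$$

Both integrands are nonnegative. Thus $|s'|=1$ a.e., and $h(s(x)e)=0$ for every $x$. The range of $s$ is then a nondegenerate interval on which equality holds in (5.1), a contradiction. $\square$

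We conclude with three examples in dimension $d=2$. The first shows that the diagonal assumption of [20] cannot simply be deleted, even when $g$ is a polynomial.

**Example 5.2.** Take zero boundary values and

$$f(p,\xi)=\big((\xi_1-\xi_2)^2-1\big)^2+(\xi_1+\xi_2)^2+e^{p_1}+e^{p_2}.$$

The potential is increasing in each variable, but it is not quasiconcave. With $s=u_1+u_2$ and $t=u_1-u_2$,

$$\mathcal F(u)=\int_I\big[(t'^2-1)^2+s'^2+2e^{s/2}\cosh(t/2)\big]\,dx.$$

When finite, this is strictly larger than $\int_I[s'^2+2e^{s/2}]\,dx$. The latter value is approached by keeping $s$ and replacing $t$ with small zigzags of slope $\pm1$. Hence there is no minimizer.

**Example 5.3.** Theorem 4.4 applies to integrands $g(\xi)+h(x,p)$ if $h$ belongs to $\mathcal Q$ as a function on $\mathbb R^{1+d}$ and the growth conditions of Theorem 5.1 hold. One adds to $u$ a component whose derivative is constrained to equal $1$. Quasiconcavity in $p$ for each fixed $x$, however, is not sufficient.

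Let $I=]0,1[$, $u(0)=(0,0)$, $u(1)=(1,0)$, and

$$h(x,p)=\exp(p_1+xp_2-x^2),\qquad g(\xi)=\begin{cases}\xi_1^2/(4-2\xi_2)&\text{if }\xi_2=\pm1,\\+\infty&\text{otherwise.}\end{cases}$$

Each $h(x,\cdot)$ is analytic and quasiconcave. Put $y=u_1+xu_2-x^2$. If $u_2'=\pm1$ a.e., completing the square and integrating by parts gives

$$\mathcal F(u)=\frac13+\int_0^1\Big[e^y-y+\frac{(y'-u_2)^2}{4-2u_2'}\Big]dx.$$

The infimum is $4/3$, as one sees by taking $y=0$ and small zigzags for $u_2$. Attaining it would require $y=u_2=0$, which is incompatible with $u_2'=\pm1$.

**Example 5.4.** In Hypothesis 1 the same function $h$ serves for all velocities. It is not sufficient that each $f(\cdot,\xi)$ be quasiconcave, or even affine.

Let $I=]0,1[$, $u(0)=(0,0)$, $u(1)=(0,\frac12)$, and

$$f(p,\xi)=\tfrac12\xi_2^2+p_2-\tfrac12p_1\xi_1\xi_2\qquad\text{if }\xi_1=\pm1\text{ and }|\xi_2|\le2,$$

with $f=+\infty$ otherwise. Whenever $\mathcal F(u)$ is finite, integration by parts gives

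$$\mathcal F(u)=\frac13+\int_0^1\Big[\frac12\Big(u_2'-x-\frac12u_1u_1'\Big)^2+\frac18u_1^2\Big]dx.$$

Taking small zigzags for $u_1$ and $u_2=x^2/2+u_1^2/4$, we see that the infimum is $1/3$. It is not attained, because $u_1$ cannot vanish identically.
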